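\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\wn}[1]{[\![#1]\!]}

\begin{document}

\title{Sharp Exponents for the Neural Network Approximation of Lipschitz Optimal Feedbacks for One-Dimensional Stochastic Reaction-Diffusion Equations with Analytic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of replacing the optimal feedback of a stochastic reaction-diffusion equation by a network with one hidden layer of $m$ smooth sigmoidal neurons acting on $n$ Fourier modes. The equation has additive trace class noise, a globally Lipschitz reaction term and an initial state in $H^1$. We assume that the reaction term is affine or the cost densities have bounded derivatives, and that there is a Lipschitz feedback which is optimal from every initial time and state. On an interval, and for data that are analytic in a strip, we prove that the excess cost is at most $Cn^{-4}+C_\delta m^{-4+\delta}$ for every $\delta>0$, with constants independent of $n$ and $m$. A linear quadratic example shows that neither exponent $4$ can be increased. The fourth order bound for the spectral truncation holds in every space dimension and without analyticity. We verify the assumption on the feedback for a class of nonconvex problems with arbitrary time horizon.
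\end{abstract}

\begin{quotation}
\noindent\textbf{A feedback law for a randomly forced spatial system assigns a forcing profile to every possible state, so it is a function of infinitely many variables. The known error bounds for learning such a law with a neural network deteriorate quickly as the spatial resolution grows. We show that this deterioration does not occur for one-dimensional reaction-diffusion systems whose coefficients are analytic and of moderate growth and whose optimal feedback is Lipschitz continuous. With a single hidden layer, the loss in performance can be made to decay almost like the inverse fourth power of the number of neurons. No higher power is possible in general.}
\end{quotation}

\section{Introduction}\label{sec:intro}

Let $T>0$ and let $\Lambda\subset\R^d$ be a bounded connected Lipschitz domain. In $H=L^2(\Lambda)$ we consider the controlled stochastic partial differential equation (SPDE)
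\begin{equation}\label{state}
\mathrm{d}u^{\g}_t=[\Delta u^{\g}_t+f(u^{\g}_t)+\g_t]\dd t+\sigma\dd W_t,\qquad u^{\g}_0=u_0 .
\end{equation}
Here $\Delta$ is the Neumann Laplacian, $f:\R\to\R$ acts pointwise, $W$ is a cylindrical Wiener process and $\sigma$ is a Hilbert--Schmidt operator on $H$. The control $\g$ ranges over the space $\mathbb A$ of progressively measurable elements of $L^2([0,T]\times\Omega;H)$. For a given $\nu>0$, its cost is
\begin{equation}\label{cost}
J(\g)=\E\Big[\int_0^T\Big(\int_\Lambda l(t,x,u^{\g}_t(x))\dd x+\frac\nu2\|\g_t\|^2\Big)\dd t+\int_\Lambda\varphi(x,u^{\g}_T(x))\dd x\Big].
\end{equation}
We write $J^*=\inf_{\mathbb A}J$, and $J(G)$ for the cost of a feedback control $\g_t=G(t,u^G_t)$.

Stannat, Vogler and Wessels \cite{SVW} proposed to minimize $J$ over finite dimensional ansatz spaces $\mathbb U^{n,m}$ of feedbacks; the proofs are in the companion paper \cite{SV}. If there is a Lipschitz optimal feedback, their main quantitative result \cite[Theorem 5]{SVW} reads
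\begin{equation}\label{old}
\inf_{G\in\mathbb U^{n,m}}J(G)-J^*\le C\gamma_n+C_n\sqrt{\varepsilon+1/R}.
\end{equation}
Here $\gamma_n$ is the projection error on the unit ball of $H^1(\Lambda)$, and $\varepsilon$ is the squared uniform error of the ansatz on a ball of radius $R$. On an interval $\gamma_n$ is of order $1/n$.\footnote{In \cite[Section V]{SVW} the same symbol is used for the square of this quantity, and the first term is printed as $Cn^{-2}$. Our bound improves on either reading.} For networks with $m$ neurons and a sufficiently smooth feedback, the second term becomes $C_nm^{-1/(6(n+1))}$. Since $n$ has to tend to infinity, \eqref{old} gives no algebraic rate in $m$.

Several related results are available. Lipschitz optimal feedbacks in Hilbert spaces are constructed in \cite{dFSW}, and universal approximation theorems for Hamilton--Jacobi--Bellman equations and feedbacks in Hilbert spaces are proved in \cite{CdFHS}. For discretization rates in the linear quadratic case, see \cite{PW}. In finite dimensions, deep networks avoid the curse of dimensionality for certain control problems \cite{GH}, error estimates for neural feedbacks with degenerate noise are given in \cite{BCSW}, and random features achieve an excess cost of order $m^{-1/2}$ in discrete time under a Fourier condition on the benchmark policy \cite{HFG}. In operator learning, algebraic rates are known for holomorphic maps \cite{HSZ}. To our knowledge, the optimal exponent for the problem \eqref{state}--\eqref{cost} has not been determined.

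We determine this exponent, keeping the architecture with one hidden layer. Our standing assumptions (A1)--(A3) require $u_0\in H^1$, globally Lipschitz coefficients, an affine $f$ or cost densities with bounded derivatives, and a Lipschitz feedback that is optimal from every initial time and state. For spectral subspaces in any dimension, Theorem \ref{main1} replaces the right-hand side of \eqref{old} by $C(\gamma_n^4+\varepsilon+e^{-cR^2})$ for ansatz functions with a common linear growth bound. The constants do not depend on $n$. Our main result, Theorem \ref{main2}, concerns $\Lambda=(0,1)$, analytic data and smooth sigmoidal activator functions. It states that
\begin{equation}\label{new}
\inf_{G\in\mathbb U^{n,m}}J(G)-J^*\le Cn^{-4}+C_\delta m^{-4+\delta}\qquad\text{for every }\delta>0 .
\end{equation}
The noise may be degenerate and no convexity is assumed. By Theorem \ref{main3}, both exponents are optimal in this class. Our assumptions are more restrictive than the general setting of \cite{SVW}. In particular, they exclude the cubic Nagumo nonlinearity.

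The proof of \eqref{new} expands the optimal feedback in a power series in localized coordinates of the state. Weighted summability of Taylor coefficients goes back to Cohen, DeVore and Schwab \cite{CDS}, and the benefit of localized coordinates to Bachmayr, Cohen and Migliorati \cite{BCM}. The difficulty here is that parabolic smoothing acts only once on a product of high frequency perturbations, and not once on each factor. We therefore do not use product weights. We group the factors of a monomial into spatial clusters and assign one smoothing gain to each cluster. There are few clusters, because their members have to be close to each other. We also borrow the decoupling fields of forward-backward equations \cite{MPY,Del}, Angenent's rescaling argument for time regularity \cite{Ang}, and the integral representation of networks due to Murata and Cand\`es \cite{Mur,Can}.

Section \ref{sec:feedback} contains the assumptions and the optimality system, and Section \ref{sec:main} states the main results. In Section \ref{sec:proj}, we prove the truncation estimate and the lower bound. Section \ref{sec:sparse} develops the cluster expansion, which Section \ref{sec:nn} turns into a network. Sufficient conditions for the existence of a Lipschitz optimal feedback are proved in the Appendix.

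\section{Optimal Feedbacks and the Adjoint Equation}\label{sec:feedback}

We write $\|\cdot\|$ for the norm of $H$, $\|\cdot\|_\infty$ for that of $L^\infty(\Lambda)$, and $\E_s$ for the conditional expectation at time $s$. All solutions are mild. A prime on $f$, $l$ or $\varphi$ denotes the derivative in the last variable $\xi$, and we usually omit the variable $x$. A feedback $G:[0,T]\times H\to H$ is \emph{admissible} if it is continuous and Lipschitz in the state, uniformly in time.

\begin{itemize}
\item[(A1)] $u_0\in H^1(\Lambda)$. The functions $f,l,\varphi,f',l',\varphi'$ are continuous in $(t,x,\xi)\in[0,T]\times\overline\Lambda\times\R$. Moreover, $f,f',l'$ are uniformly Lipschitz in $\xi$, and $\varphi'$ is Lipschitz in $(x,\xi)$.
\item[(A2)] Either $f$ is affine, or $l'$ and $\varphi'$ are bounded.
\item[(A3)] There is an admissible feedback $G^*$ that is optimal for every initial time and every initial state in $H$.
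\end{itemize}
For the network rates we also need the following.
\begin{itemize}
\item[(A4)] $\Lambda=(0,1)$. For some $r_0>0$, the functions $f,l',\varphi'$ extend continuously to $x\in[0,1]$ and complex $(t,\xi)$ with $\operatorname{dist}(t,[0,T])\le r_0$ and $|\operatorname{Im}\xi|\le r_0$. The extensions are holomorphic in $(t,\xi)$ in the interior of this set, and $f',l'',\varphi''$ are bounded there.
\end{itemize}

Assume (A1) and (A2), and put $B(r,u,p)=f'(u)p+l'(r,u)$. The adjoint state of a control $\g$ with state $u$ is the solution of
\begin{equation}\label{adjoint}
p_s=\E_s\Big[e^{(T-s)\Delta}\varphi'(u_T)+\int_s^Te^{(r-s)\Delta}B(r,u_r,p_r)\dd r\Big].
\end{equation}
It is obtained by solving the linear equation without $\E_s$ pathwise and then conditioning. The heat semigroup is a contraction on $L^\infty$. Hence, if $l'$ and $\varphi'$ are bounded, $\|p_s\|_\infty$ is bounded by a constant that depends neither on the control nor on the initial condition.

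Let $\tilde\g$ be another control, with state $u+y$. Then $\partial_ty=\Delta y+f'(u)y+\tilde\g-\g+\mathfrak r$, where $|\mathfrak r|\le Cy^2$, and $\mathfrak r=0$ if $f$ is affine. By duality,
\[
\E\Big[\int_0^T\langle l'(t,u_t),y_t\rangle\dd t+\langle\varphi'(u_T),y_T\rangle\Big]=\E\int_0^T\langle p_t,\tilde\g_t-\g_t+\mathfrak r_t\rangle\dd t .
\]
In both cases of (A2), $|\langle p_t,\mathfrak r_t\rangle|\le C\|y_t\|^2$. Since $\sup_t\E\|y_t\|^2\le C\|\tilde\g-\g\|^2_{\mathbb A}$, it follows that
\begin{equation}\label{taylor}
\big|J(\tilde\g)-J(\g)-\langle\nu\g+p,\tilde\g-\g\rangle_{\mathbb A}\big|\le C\|\tilde\g-\g\|_{\mathbb A}^2 .
\end{equation}
In particular, an optimal control satisfies $\nu\g+p=0$.

\begin{definition}
Let $U$ be admissible, and let $u^{t,v}$ be the closed loop solution for the feedback $-U/\nu$ started from $v$ at time $t$. We call $U$ an adjoint field if
\begin{equation}\label{field}
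U(t,v)=\E\Big[e^{(T-t)\Delta}\varphi'(u_T^{t,v})+\int_t^Te^{(r-t)\Delta}B\big(r,u^{t,v}_r,U(r,u^{t,v}_r)\big)\dd r\Big]
\end{equation}
for all $(t,v)$ and if, unless $f$ is affine, $\sup_{t,v}\|U(t,v)\|_\infty<\infty$.
\end{definition}

Under (A3), $U=-\nu G^*$ is an adjoint field. Indeed, $p_s=U(s,u^{t,v}_s)$ for almost every $s$ by optimality. Both sides are continuous in $s$ in mean square, so we may take $s=t$. Conversely, for any adjoint field the Markov property shows that $p_s=U(s,u_s)$ solves \eqref{adjoint} along every closed loop, also from a random initial state. We will often use the pointwise bound
\begin{equation}\label{Blip}
|B(r,u,p)-B(r,v,U(r,v))|\le C\big(|u-v|+|p-U(r,v)|\big).
\end{equation}

Conditions of convexity type that lead to Lipschitz optimal feedbacks are given in \cite{dFSW}. The next proposition needs no convexity. It is proved in the Appendix by classical methods.

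\begin{proposition}\label{prop:A3}
Assume (A1), and let $l'$ and $\varphi'$ be bounded. Then (A3) holds in each of the following cases:
\begin{itemize}
\item[(i)] $T$ is sufficiently small;
\item[(ii)] $f$ is bounded, and the range of $\sigma$ contains the domain of $(1-\Delta)^{\beta/2}$ for some $\beta\in(0,1)$.
\end{itemize}
\end{proposition}

For instance, (A1)--(A4) hold on $(0,1)$ for $f=\sin\xi$, $l=\varphi=\cos\xi$, $\sigma=\sigma_0(1-\Delta)^{-3/8}$ and $u_0\in H^1$, for all $T,\nu,\sigma_0>0$.

\begin{example}[Linear Quadratic Control]\label{LQ}
Let $\Lambda=(0,1)$, $f=0$, $l=\varphi=\xi^2/2$ and $\nu=1$. Put $e_0=1$, $e_k=\sqrt2\cos(k\pi\,\cdot)$ and $\lambda_k=\pi^2k^2$. For every $\sigma$, completing the square gives $G^*(t,v)=-\sum_k\Pi_k(t)\langle v,e_k\rangle e_k$, where
\[
-\dot\Pi_k=1-2\lambda_k\Pi_k-\Pi_k^2,\qquad\Pi_k(T)=1 .
\]
By comparison, $e^{-(2\lambda_k+1)(T-t)}\le\Pi_k(t)\le1$. Thus (A1)--(A4) hold whenever $u_0\in H^1$.
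\end{example}

\section{Ansatz Spaces and Main Results}\label{sec:main}

Let $0=\lambda_0<\lambda_1\le\dots$ be the eigenvalues of $-\Delta$, with orthonormal eigenfunctions $e_k$. Let $P_n$ be the orthogonal projection onto $S_n=\operatorname{span}\{e_0,\dots,e_n\}$, and put $P_n^\perp=\mathrm{Id}-P_n$. Then
\[
\|P_n^\perp v\|\le\gamma_n\|v\|_{H^1},\qquad\gamma_n=\lambda_{n+1}^{-1/2}.
\]
As in \cite{SVW}, the finitely based approximation of $G^*$ is $G^n(t,v)=P_nG^*(t,P_nv)$.

\subsection{General Ansatz Spaces}

\begin{theorem}\label{main1}
Assume (A1)--(A3). There is a constant $C$ such that, for every $n$ and every admissible $G$,
\begin{equation}\label{costbound}
J(G)-J^*\le C\gamma_n^4+C\,\E\int_0^T\|(G-G^n)(t,u^G_t)\|^2\dd t .
\end{equation}
Suppose in addition that $\|G(t,v)\|\le K(1+\|v\|)$ everywhere, and that $\|(G-G^n)(t,v)\|^2\le\varepsilon$ for $\|v\|\le R$. Then
\[
J(G)-J^*\le C(\gamma_n^4+\varepsilon)+C_Ke^{-c_KR^2},
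\]
where $C_K,c_K>0$ depend only on $K$ and on the data.
\end{theorem}

\subsection{Networks with One Hidden Layer}

We fix a smooth activator function $\theta$ such that $\theta'$ is a Schwartz function with $\int_\R\theta'\ne0$. Examples are $\tanh$ and the logistic function. The ansatz space is
\[
\mathbb U^{n,m}=\Big\{G(t,v)=\sum_{i=1}^m\theta\big(\alpha_it+\langle h_i,v\rangle+\beta_i\big)\,k_i\ \Big|\ \alpha_i,\beta_i\in\R,\ h_i,k_i\in S_n\Big\}.
\]
Time is an ordinary input, and no cutoff is applied to the input or the output. These feedbacks are admissible, and the spaces increase with $n$ and $m$.

\begin{theorem}\label{main2}
Assume (A1)--(A4). There is a constant $C$, and for every $\delta>0$ a constant $C_\delta$, such that
\[
\inf_{G\in\mathbb U^{n,m}}J(G)-J^*\le Cn^{-4}+C_\delta\,m^{-4+\delta}\qquad\text{for all }n,m\ge1 .
\]
\end{theorem}

Under these assumptions, excess cost $\varepsilon$ is therefore reached with $O(\varepsilon^{-1/4})$ modes and $O(\varepsilon^{-1/4-\delta})$ neurons, for every $\delta>0$. The exponents cannot be improved.

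\begin{theorem}\label{main3}
In Example \ref{LQ}, let $u_0=0$ and $\sigma e_k=\sigma_ke_k$ with $\sigma_k^2=(k+1)^{-1}\log^{-2}(k+2)$. There is $c>0$ such that every $\g\in\mathbb A$ with values in a fixed subspace of dimension at most $D\ge1$ satisfies
\[
J(\g)-J^*\ge\frac{c}{D^4\log^2(D+1)} .
\]
In particular, this holds for every $G\in\mathbb U^{n,m}$ with $D=\min(n+1,m)$.
\end{theorem}

The lower bound also applies, with $D=m+1$, to networks of any depth and with any activator function, provided that the last hidden layer has $m$ neurons and the output layer is affine.

\section{Error of Finite Dimensional Feedbacks}\label{sec:proj}

\subsection{Upper Bound}

Let $z_t=\int_0^te^{(t-r)\Delta}\sigma\dd W_r$. Expansion in the eigenbasis gives
\begin{equation}\label{H1}
\sup_{t\le T}\E\|z_t\|_{H^1}^2\le C,\qquad
\Big\|\int_0^te^{(t-r)\Delta}F_r\dd r\Big\|_{H^1}^2\le C\int_0^t\|F_r\|^2\dd r .
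\end{equation}
By Fernique's theorem \cite{DZ}, $\E\exp(c\sup_t\|z_t\|^2)<\infty$ for some $c>0$.

\begin{lemma}\label{lem:proj}
Assume (A1)--(A3), and let $\lambda=\lambda_{n+1}$. Then
\[
\|(G^*-G^n)(t,v)\|\le C\big(\lambda^{-1/2}e^{-\lambda(T-t)}+\lambda^{-1}\big)(1+\|v\|_{H^1}).
\]
\end{lemma}

\begin{proof}
The difference $y=u^{t,v}-u^{t,P_nv}$ satisfies $\|y_s\|\le e^{-\lambda(s-t)}\|P_n^\perp v\|+C\int_t^s\|y_r\|\dd r$. By Gronwall's inequality, $\|y_s\|\le(e^{-\lambda(s-t)}+C/\lambda)\|P_n^\perp v\|$. Inserting this into \eqref{field} and using \eqref{Blip}, we get
\[
\|U(t,v)-U(t,P_nv)\|\le C\big(e^{-\lambda(T-t)}+\lambda^{-1}\big)\lambda^{-1/2}\|v\|_{H^1}.
\]
By \eqref{H1} and (A1), $\E\|\varphi'(u_T^{t,v})\|_{H^1}\le C(1+\|v\|_{H^1})$. Applying $P_n^\perp$ to \eqref{field} therefore gives
\[
\|P_n^\perp U(t,v)\|\le C\Big(\lambda^{-1/2}e^{-\lambda(T-t)}+\int_t^Te^{-\lambda(r-t)}\dd r\Big)(1+\|v\|_{H^1}).
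\]
The claim follows by adding the two bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
Let $\mathcal E$ be the expectation in \eqref{costbound}. The feedbacks $G^n$ have linear growth uniformly in $n$. Hence Gronwall's inequality and \eqref{H1} give $\sup_t\E\|u_t^G\|^2_{H^1}\le C(1+\mathcal E)$. Squaring and integrating the bound of Lemma \ref{lem:proj}, we obtain
\[
\mathcal E^*:=\E\int_0^T\|(G-G^*)(t,u_t^G)\|^2\dd t\le2\mathcal E+C\gamma_n^4(1+\mathcal E)\le C(\gamma_n^4+\mathcal E).
\]
Since $f$ and $G^*$ are Lipschitz, $\sup_t\E\|u_t^G-u_t^{G^*}\|^2\le C\mathcal E^*$. The controls $\g$ and $\g^*$ generated by $G$ and $G^*$ thus satisfy $\|\g-\g^*\|_{\mathbb A}^2\le C\mathcal E^*$. Now \eqref{taylor} at $\g^*$ proves \eqref{costbound}.

Under the additional assumptions, $X=\sup_t\|u_t^G\|\le C_K(1+\sup_t\|z_t\|)$. Therefore
\[
\mathcal E\le T\varepsilon+C_K\E\big[(1+X)^2\mathbf 1_{X>R}\big]\le T\varepsilon+C_Ke^{-c_KR^2}.\qedhere
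\]
\end{proof}

\subsection{Lower Bound}

We use the principal component argument that is familiar from operator learning \cite{LMK}.

\begin{proof}[Proof of Theorem \ref{main3}]
The coordinates of the optimal state $u^*$ are independent centered Gaussian processes. By Example \ref{LQ}, $\E\langle u^*_t,e_k\rangle^2\ge c\sigma_k^2/(1+\lambda_k)$ for $t\ge T/2$. Consequently,
\[
c_k:=\E\int_0^T\langle\g^*_t,e_k\rangle^2\dd t\ge\frac{c\sigma_k^2}{1+\lambda_k}\int_0^{T/2}e^{-(4\lambda_k+2)s}\dd s\ge\frac{c\sigma_k^2}{(1+\lambda_k)^2}.
\]
The functional $J$ is quadratic with convex state cost, so $J(\g)-J^*\ge\frac12\|\g-\g^*\|_{\mathbb A}^2$. Let $P$ be the projection onto the orthogonal complement of the given subspace. Then $P\g=0$ and $\sum_{k=1}^{2D}\|Pe_k\|^2\ge D$. Hence
\[
\|\g-\g^*\|^2_{\mathbb A}\ge\|P\g^*\|^2_{\mathbb A}=\sum_kc_k\|Pe_k\|^2\ge D\min_{1\le k\le2D}c_k\ge c\,\sigma_{2D}^2D^{-3}.\qedhere
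\]
\end{proof}

\section{Sparse Expansion of the Optimal Feedback}\label{sec:sparse}

\subsection{Stability of the Optimality System}

For $\Lambda=(0,1)$ let $E=C([0,1])$. Then $H^1\subset E$ and $\|e^{s\Delta}\|_{L(H,E)}\le Cs^{-1/4}$ for $s\le T$. For an adjoint field $U$ and $v,\tilde v\in E$, the mild equation and \eqref{H1} give
\[
\|u_s^{t,v}-u_s^{t,\tilde v}\|_\infty\le C\|v-\tilde v\|_\infty,\qquad
\|u_s^{t,v}\|_{L^\varrho(\Omega;E)}\le C_\varrho(1+\|v\|_\infty)\quad(\varrho<\infty).
\]
By \eqref{field} and the same smoothing bound, $U(t,\cdot)$ maps $E$ into $E$. It is Lipschitz and of linear growth there, uniformly in $t$.

For a progressively measurable process $X$ on $[t,T]$ with values in a Banach space $V$, we write $|X|_\varrho=\sup_s\|X_s\|_{L^\varrho(\Omega;V)}$.

\begin{lemma}\label{lem:stab}
Assume (A1) and (A2), and let $U$ be an adjoint field. Let $V=H$, or let $\Lambda=(0,1)$ and $V=E$. Let $v\in L^2(\Omega;V)$ be measurable at time $t$, and put $\bar u=u^{t,v}$ and $\bar p_s=U(s,\bar u_s)$. Suppose that
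\begin{equation}\label{system}
\begin{aligned}
u_s&=e^{(s-t)\Delta}v+\int_t^se^{(s-r)\Delta}\big([f(u_r)-p_r/\nu]\dd r+\sigma\dd W_r\big)+\alpha_s,\\
p_s&=\E_s\Big[e^{(T-s)\Delta}\varphi'(u_T)+\int_s^Te^{(r-s)\Delta}B(r,u_r,p_r)\dd r\Big]+\beta_s .
\end{aligned}
\end{equation}
Then, for $\varrho\in\{2,\infty\}$,
\[
|u-\bar u|_\varrho+|p-\bar p|_\varrho\le C(|\alpha|_\varrho+|\beta|_\varrho)
\]
whenever the left-hand side is finite. The constant does not depend on $t$, $v$ or the stochastic basis.
\end{lemma}

\begin{proof}
All norms in this proof are those of $L^\varrho(\Omega;V)$. Put $\varepsilon=|\alpha|_\varrho+|\beta|_\varrho$ and $e(s)=\|p_s-U(s,u_s)\|$. The function $e$ is bounded by assumption. Fix $s$, and let $\hat u$ be the closed loop started from $u_s-\alpha_s$ at time $s$. Writing $p=U(\cdot,u)+(p-U(\cdot,u))$ in the first equation and using Gronwall's inequality, we get
\begin{equation}\label{forward}
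\|u_r-\hat u_r\|\le C\Big(\varepsilon+\int_s^Te\Big),\qquad s\le r\le T .
\end{equation}
Hence $\|p_r-U(r,\hat u_r)\|\le e(r)+C(\varepsilon+\int_s^Te)$. Subtract \eqref{adjoint} for $\hat u$ from the second equation at time $s$. By \eqref{Blip}, this gives $\|p_s-U(s,\hat u_s)\|\le C(\varepsilon+\int_s^Te)$. As $\|u_s-\hat u_s\|\le\varepsilon$, we conclude that $e(s)\le C(\varepsilon+\int_s^Te)$, and so $e\le C\varepsilon$. For $s=t$ we have $\hat u=\bar u$, and \eqref{forward} finishes the proof.
\end{proof}

From now until the end of Section \ref{sec:nn}, we assume (A1)--(A4) and take $V=E$ and $U=-\nu G^*$. Fix $t<T$ and $\bar v\in E$. Put $\tau=T-t$, $\bar u=u^{t,\bar v}$ and $\bar p_s=U(s,\bar u_s)$. Let $\mathcal X$ be the Banach algebra of complex $E$-valued progressively measurable processes on $[t,T]$ with $|X|_\infty<\infty$, where modifications are identified. The linearization of \eqref{system} is the operator $K=(K^1,K^2)$ on $\mathcal X^2$ given by
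\begin{align*}
K^1(y,q)_s&=\int_t^se^{(s-r)\Delta}[f'(\bar u_r)y_r-q_r/\nu]\dd r,\\
K^2(y,q)_s&=\E_s\Big[e^{(T-s)\Delta}\varphi''(\bar u_T)y_T+\int_s^Te^{(r-s)\Delta}\big[f'(\bar u_r)q_r+(f''(\bar u_r)\bar p_r+l''(r,\bar u_r))y_r\big]\dd r\Big].
\end{align*}
Its coefficients are bounded by (A2) and (A4).

\begin{lemma}\label{lem:lin}
The operator $\mathrm{Id}-K$ is invertible. For the norm $|y|_\infty+\tau|q|_\infty$, its inverse is bounded uniformly in $t$ and $\bar v$.
\end{lemma}

\begin{proof}
For $t_1\in[t,T]$, define $K_{t_1}$ by inserting the factor $\mathbf 1_{r\ge t_1}$ in the integral $K^1$. Let $(\mathrm{Id}-K_{t_1})(y,q)=(\alpha,\beta)$. We may assume that these processes are real. On $[t_1,T]$, the pair $(\bar u+\varepsilon y,\bar p+\varepsilon q)$ solves \eqref{system} with initial state $\bar u_{t_1}$ and residuals $\varepsilon(\alpha,\beta)+O(\varepsilon^2)$ in $\mathcal X^2$. Apply Lemma \ref{lem:stab} and let $\varepsilon\to0$. This proves
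\begin{equation}\label{apriori}
|y|_\infty+|q|_\infty\le C(|\alpha|_\infty+|\beta|_\infty)
\end{equation}
on $[t_1,T]$. On $[t,t_1]$ we have $y=\alpha$, and Gronwall's inequality for $q$ extends \eqref{apriori} to $[t,T]$.

The map $t_1\mapsto K_{t_1}$ is continuous in operator norm. Moreover, $\mathrm{Id}-K_T$ is invertible, since its inversion amounts to a linear Volterra equation for $q$. By \eqref{apriori} and the method of continuity, $\mathrm{Id}-K_t=\mathrm{Id}-K$ is invertible. Finally, the first equation gives $|y|_\infty\le|\alpha|_\infty+C\tau(|y|_\infty+|q|_\infty)$. With \eqref{apriori}, this yields $|y|_\infty+\tau|q|_\infty\le C(|\alpha|_\infty+\tau|\beta|_\infty)$.
\end{proof}

\subsection{Localized Coordinates}

Fix $\kappa\in(0,1/20]$. Let $N$ be a large integer, let $1\le n\le N$, and set
\[
Y=N^\kappa,\qquad R=(\log N)^{2/3}.
\]
For complex $|\zeta|\le1/2$ we write $\mathcal S_\zeta(s)=e^{(1+\zeta)s\Delta}$. The Neumann heat kernel is a sum of Gaussians, and $\operatorname{Re}(1+\zeta)^{-1}\ge1/2$. Therefore
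\begin{equation}\label{dom}
|\mathcal S_\zeta(s)v|\le Ce^{2s\Delta}|v|\quad\text{pointwise}.
\end{equation}

We use a discrete Littlewood--Paley decomposition in the manner of \cite{FJ}. Let $\chi:\R\to[0,1]$ be smooth and even, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $\chi_0=\chi$ and $\tilde\chi_0=\chi(\cdot/2)$. For $j\ge1$ put
\[
\chi_j=\chi(2^{-j}\cdot)-\chi(2^{1-j}\cdot),\qquad\tilde\chi_j=\chi(2^{-j-1}\cdot)-\chi(2^{2-j}\cdot).
\]
Then $\tilde\chi_j\chi_j=\chi_j$. Let $I_j$ be the partition of $[0,1]$ into $2^{j+3}$ intervals of equal length, and let $I$ be the union of the $I_j$ for $0\le j\le\lceil\log_2n\rceil$. An interval $Q\in I_j$ has level $j_Q=j$ and midpoint $x_Q$. Define $d_Q(x)=1+2^j|x-x_Q|$ and
\[
\ell_Q(v)=\sum_k\chi_j(k)\langle v,e_k\rangle e_k(x_Q),\qquad\psi_Q=|Q|\sum_k\tilde\chi_j(k)e_k(x_Q)e_k .
\]
The midpoint rule on $I_j$ integrates $e_ke_{k'}$ exactly for $k,k'\le2^{j+2}$. Hence, for $v\in S_n$,
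\begin{equation}\label{frame}
v=\sum_{Q\in I}\ell_Q(v)\psi_Q,\qquad\sum_{Q\in I_j}\ell_Q(v)^2=2^{j+3}\sum_k\chi_j(k)^2\langle v,e_k\rangle^2 .
\end{equation}
We also have
\begin{equation}\label{loc}
|\mathcal S_\zeta(s)\psi_Q(x)|\le Ce^{-c4^js}d_Q(x)^{-5},\qquad Q\in I_j,\quad0\le s\le T .
\end{equation}
Indeed, $\mathcal S_\zeta(s)\psi_Q(x)=\frac{|Q|}2\sum_\pm\sum_{k\in\mathbb Z}\tilde\chi_j(k)e^{-(1+\zeta)\pi^2k^2s}e^{\mathrm i\pi k(x\pm x_Q)}$. As a function of $2^{-j}k$, the multiplier and its first five derivatives are bounded by $Ce^{-c4^js}$. Summation by parts gives \eqref{loc}, because $\operatorname{dist}(x\pm x_Q,2\mathbb Z)\ge|x-x_Q|$.

We will approximate the feedback on a box
\begin{equation}\label{box}
\mathcal B=\{v\in S_n:|\ell_Q(v)|\le a_Q\text{ for all }Q\in I\},\quad\text{where }a_Q>0,\quad\sum_{Q\in I_j}a_Q^2\le C_0R^22^{-j}.
\end{equation}
Constants, including the lower threshold for $N$, may depend on the data, $\theta$, $\kappa$ and $C_0$. They do not depend on $n$, $N$, $t$, $\bar v$ or the particular numbers $a_Q$.

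\subsection{Cluster Weights}

For a small $\epsilon\in(0,1)$, to be fixed below, put
\[
b_Q=\min(a_Q,\epsilon2^{-2\kappa j_Q}),\qquad\rho_j=\max(1,\epsilon R^{-1}2^{(2-2\kappa)j}).
\]

\begin{definition}
A cluster is a pair $(Q_0,\mu)$, where $Q_0\in I_j$ for some $j$, and $\mu\in\mathbb N_0^I\setminus\{0\}$ is supported on levels at most $j$. Its weight is $\rho_jW_{Q_0}(\mu)$, where
\[
W_{Q_0}(\mu)=16^{|\mu|}\prod_{Q:\,\mu_Q>0}2^{\kappa j_Q}d_Q(x_{Q_0})^3 .
\]
For $\mu\ne0$, let $\rho(\mu)$ be the least product of the weights of clusters $(Q_1,\mu^1),\dots,(Q_k,\mu^k)$ with $\mu^1+\dots+\mu^k=\mu$, where $k$ is arbitrary. Put $\rho(0)=1$.
\end{definition}

By construction, $\rho(\mu+\tilde\mu)\le\rho(\mu)\rho(\tilde\mu)$ and $\rho(\mu)\ge16^{|\mu|}$. Consider power series $F=\sum_\mu F_\mu w^\mu$ in $w=(w_Q)_{Q\in I}$ whose coefficients are random complex continuous functions on $[0,1]$. We use two norms:
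\[
\wn F=\sum_\mu\rho(\mu)\|F_\mu\|_{L^\infty(\Omega;E)},\qquad
\wn F_2=\Big\|\sum_\mu\rho(\mu)\,\E|F_\mu|\Big\|_{L^2(0,1)} .
\]
They satisfy
\begin{equation}\label{alg}
\wn{F\tilde F}\le\wn F\wn{\tilde F},\qquad\wn{F\tilde F}_2\le\wn F\wn{\tilde F}_2,\qquad\wn F_2\le\wn F .
\end{equation}
We parametrize perturbations of the initial state by the series
\begin{equation}\label{h}
h(w)=\sum_{Q\in I}32\,b_Q\arcsin(w_Q/32)\,\psi_Q .
\end{equation}
The arcsine will later turn monomials in $w$ into trigonometric polynomials in the state. The next lemma is the central estimate.

\begin{lemma}\label{lem:cluster}
\begin{itemize}
\item[(i)] There are a constant $C$ independent of $\epsilon$ and a nonincreasing function $\Xi\geq 0$ with $\int_0^\infty\Xi\le C\epsilon$ such that, for $k\ge1$, $0<s\le T$ and $|\zeta|\le1/2$,
\[
\wn{(\mathcal S_\zeta(s)h)^k}\le k(C\epsilon)^{k-1}\Xi(s),\qquad
\wn{(\mathcal S_\zeta(s)h)^k}_2\le k(C\epsilon)^{k-1}CRs^{-1/2}.
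\]
In particular, $s\,\Xi(s)\le C\epsilon$.
\item[(ii)] With $\omega=1/(2-3\kappa)$, we have $\sum_\mu2^{|\mu|}\rho(\mu)^{-\omega}\le e^{C_\epsilon R}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Write $\eta=\mathcal S_\zeta(s)h=\sum_j\eta_{(j)}$, where $\eta_{(j)}$ collects the terms of level $j$ in \eqref{h}. Telescoping gives
\[
\eta^k=\sum_jF^{(j)},\qquad F^{(j)}=\eta_{(j)}\sum_{i=0}^{k-1}\eta_{(\le j)}^{\,i}\,\eta_{(<j)}^{\,k-1-i}.
\]
For $Q_0\in I_j$, consider the norm $\|F\|_{Q_0}=\sum_\mu W_{Q_0}(\mu)\sup_{Q_0}|F_\mu|$, with $W_{Q_0}(0)=1$, on series in the variables of level at most $j$. It is submultiplicative. If $j_Q\le j$, then $d_Q$ is comparable to $d_Q(x_{Q_0})$ on $Q_0$. The Taylor coefficients of the arcsine are nonnegative, and $32\arcsin(16/32)<17$. Thus \eqref{loc} gives
\[
\|\eta_{(i)}\|_{Q_0}\le C2^{\kappa i}e^{-c4^is}\sum_{Q\in I_i}b_Q\,d_Q(x_{Q_0})^{-2}\le C\epsilon2^{-\kappa i},\qquad i\le j .
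\]
It follows that
\[
\|F^{(j)}\|_{Q_0}\le k(C\epsilon)^{k-1}C2^{\kappa j}e^{-c4^js}\sum_{Q\in I_j}b_Q\,d_Q(x_{Q_0})^{-2}.
\]
Every $\mu$ occurring in $F^{(j)}$ satisfies $\rho(\mu)\le\rho_jW_{Q_0}(\mu)$ for all $Q_0\in I_j$. Hence
\[
\wn{F^{(j)}}\le\rho_j\sum_{Q_0\in I_j}\|F^{(j)}\|_{Q_0},\qquad
\wn{F^{(j)}}_2\le\rho_j\Big(\sum_{Q_0\in I_j}|Q_0|\,\|F^{(j)}\|_{Q_0}^2\Big)^{1/2}.
\]
The matrix $(d_Q(x_{Q_0})^{-2})_{Q,Q_0\in I_j}$ is bounded on $\ell^1$ and on $\ell^2$, uniformly in $j$. The first estimate therefore holds with
\[
\Xi(s)=C\sum_j\rho_j2^{\kappa j}e^{-c4^js}\sum_{Q\in I_j}b_Q .
\]
By \eqref{box} and the Cauchy--Schwarz inequality, $\sum_{Q\in I_j}b_Q\le C\min(\epsilon2^j,R)$. Using the two terms in the definition of $\rho_j$ separately, we find
\[
\int_0^\infty\Xi\le C\sum_j2^{(\kappa-2)j}\,\epsilon2^j+C\sum_j\epsilon R^{-1}2^{-\kappa j}R\le C\epsilon .
\]
For the second estimate, we use $(\sum_{Q\in I_j}|Q|b_Q^2)^{1/2}\le CR2^{-j}$, together with $\rho_j2^{\kappa j}\le4^j$ and $\sum_j2^je^{-c4^js}\le Cs^{-1/2}$.

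(ii) To a cluster we assign the number $x(Q_0,\mu)=2^{|\mu|}(\rho_jW_{Q_0}(\mu))^{-\omega}$. Since $\omega>1/2$, this number is at most $1/2$, and
\[
\sum_\mu x(Q_0,\mu)\le\rho_j^{-\omega}\prod_{Q\in I}\big(1+2^{-\kappa j_Q/2}d_Q(x_{Q_0})^{-3/2}\big)\le C\rho_j^{-\omega}.
\]
Because $(2-2\kappa)\omega>1$, the sum of $x$ over all clusters is at most
\[
C\sum_j2^j\rho_j^{-\omega}\le C(R/\epsilon)^{1/(2-2\kappa)}\le C_\epsilon R .
\]
Choose a minimizing multiset of clusters for each $\mu$. Different $\mu$ give different multisets. Thus the sum in (ii) is at most $\prod(1-x)^{-1}\le\exp(2\sum x)$, where the product and the sum run over all clusters.
\end{proof}

\subsection{Local Expansions}

For $r\in[t,T]$ put $r_\zeta=T-(1+\zeta)(T-r)$. In particular, $T-t_\zeta=(1+\zeta)\tau$.

\begin{proposition}\label{prop:local}
There is $\epsilon>0$ such that the following holds for large $N$. For every $t<T$ and every $\bar v\in E$ with $\|\bar v\|_\infty\le Y$, there are holomorphic $E$-valued functions $c_\mu$ on $\{|\zeta|<Y^{-3}\}$, real for real $\zeta$, such that
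\begin{equation}\label{coef}
\Big\|\sum_\mu\rho(\mu)|c_\mu(\zeta)|\Big\|\le CY\tau^{-1/2}.
\end{equation}
For $w\in[-1,1]^I$ and real $|\zeta|<Y^{-3}$ with $t_\zeta\ge0$, they satisfy
\begin{equation}\label{localerr}
\Big\|U(t_\zeta,\bar v+h(w))-\sum_\mu c_\mu(\zeta)w^\mu\Big\|\le CN^{-3}.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: rescaling time.} Define $\mathcal T_\zeta=(\mathcal T^1_\zeta,\mathcal T^2_\zeta)$ by
\begin{align*}
\mathcal T^1_\zeta(u,p)_s&=\mathcal S_\zeta(s-t)\bar v+\int_t^s\mathcal S_\zeta(s-r)\big((1+\zeta)[f(u_r)-p_r/\nu]\dd r+\sqrt{1+\zeta}\,\sigma\dd W_r\big),\\
\mathcal T^2_\zeta(u,p)_s&=\E_s\Big[\mathcal S_\zeta(T-s)\varphi'(u_T)+(1+\zeta)\int_s^T\mathcal S_\zeta(r-s)B(r_\zeta,u_r,p_r)\dd r\Big].
\end{align*}
For real $\zeta$ with $t_\zeta\ge0$, the substitution $s\mapsto s_\zeta$ turns $(u,p)=\mathcal T_\zeta(u,p)+(\alpha,\beta)$ into \eqref{system} on $[t_\zeta,T]$, driven by a rescaled Wiener process.

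Let $D(\zeta)=\mathcal T_\zeta(\bar u,\bar p)-(\bar u,\bar p)$, so that $D(0)=0$. By (A4), \eqref{dom} and the moment bounds for $\bar u$ and $\bar p$, the function $D$ is holomorphic on a fixed disc around $0$ and satisfies $|D(\zeta)|_\varrho\le C_\varrho Y$ for all $\varrho<\infty$. For the stochastic integral, this follows as in \eqref{H1}, since it is Gaussian. Write $D(\zeta)=\sum_{k\ge1}\zeta^kD_k$.

The processes $D_k$ need not be bounded, so we truncate them:
\[
\tilde D(\zeta)_s=\sum_{k=1}^{k_0}\zeta^kD_{k,s}\mathbf 1_{\{\|D_{k,s}\|_\infty\le Y^2\}} .
\]
Choose $k_0$ and $\varrho$ large, depending on $\kappa$. Cauchy's estimates and Chebyshev's inequality then give
\begin{equation}\label{trunc}
|\tilde D(\zeta)|_\infty\le CY^{-1},\qquad|D(\zeta)-\tilde D(\zeta)|_2\le CN^{-3},\qquad|\zeta|<Y^{-3}.
\end{equation}

\emph{Step 2: a fixed point among power series.} Let $\eta_r=\mathcal S_\zeta(r-t)h$. For $F\in\{f,f',l'(r_\zeta,\cdot),\varphi'\}$ put
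\[
\delta F_r=F(\bar u_r+\eta_r+y_r)-F(\bar u_r),\qquad\Psi_F(y)_r=\delta F_r-F'(\bar u_r)y_r .
\]
We solve the system
\begin{equation}\label{fix}
\begin{aligned}
y_s&=\tilde D^1_s+(1+\zeta)\int_t^s\mathcal S_\zeta(s-r)[\delta f_r-q_r/\nu]\dd r,\\
q_s&=\tilde D^2_s+\E_s\Big[\mathcal S_\zeta(T-s)\delta\varphi'_T+(1+\zeta)\int_s^T\mathcal S_\zeta(r-s)\big[(f'(\bar u_r)+\delta f'_r)q_r+\bar p_r\delta f'_r+\delta l'_r\big]\dd r\Big]
\end{aligned}
\end{equation}
for power series $Z=(y,q)$ with coefficients in $\mathcal X^2$. We use the norm $\|Z\|_*=\wn y+\tau\wn q$, where $\wn y=\sum_\mu\rho(\mu)|y_\mu|_\infty$ for a series of processes.

The system has the form $Z=K_\zeta Z+\tilde D(\zeta)+\mathcal R_\zeta(Z)$. The linear part $K_\zeta$ is obtained by replacing $\delta F$ by $F'(\bar u)y$ and dropping $q\,\delta f'$. It acts on each coefficient separately, and $K_0=K$. On a fixed disc it is holomorphic and uniformly bounded for the norm $|y|_\infty+\tau|q|_\infty$. Hence $\|K_\zeta-K\|\le C|\zeta|$. By Lemma \ref{lem:lin}, $(\mathrm{Id}-K_\zeta)^{-1}$ is uniformly bounded for $\|\cdot\|_*$ when $N$ is large.

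The remainder $\mathcal R_\zeta$ consists of the terminal term $\Psi_{\varphi'}$ and of the time integrals of $\Psi_f$, $\bar p\,\Psi_{f'}$, $\Psi_{l'}$ and $q\,\delta f'$. By (A4),
\begin{equation}\label{expand}
\delta F_r=\sum_{k+k'\ge1}F_{k,k',r}\,\eta_r^ky_r^{k'},\qquad|F_{k,k'}|_\infty\le C(4/r_0)^{k+k'} .
\end{equation}
Let $\epsilon$ and $\epsilon_1$ be small, and let $\wn y,\wn{\tilde y}\le\epsilon_1$. Then Lemma \ref{lem:cluster}(i) and \eqref{alg} give
\[
\wn{\Psi_F(y)_r}\le C\big(\Xi(r-t)+\epsilon_1^2\big),\qquad
\wn{\Psi_F(y)_r-\Psi_F(\tilde y)_r}\le C\big(\Xi(r-t)+\epsilon_1\big)\wn{y-\tilde y}.
\]
The same bounds hold for $\bar p\,\Psi_{f'}$, because either $\bar p$ is bounded or $\Psi_{f'}=0$. For $\delta F_r$ they yield the bound $C(\Xi(r-t)+\epsilon_1)$ and the Lipschitz constant $C(1+\Xi(r-t))$.

A time integral in \eqref{fix} with integrand $X_r$ has norm at most $C\int_t^T\wn{X_r}\dd r$, and $\int\Xi\le C\epsilon$. The terminal term and the term $q\,\delta f'$ occur only in the second component. They therefore carry the factor $\tau$, and we have $\tau\Xi(\tau)\le C\epsilon$ and $\tau\wn q\le\|Z\|_*$. On the ball $\|Z\|_*\le\epsilon_1$ we obtain
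\[
\|\mathcal R_\zeta(Z)\|_*\le C(\epsilon+\epsilon_1^2),\qquad
\|\mathcal R_\zeta(Z)-\mathcal R_\zeta(\tilde Z)\|_*\le C(\epsilon+\epsilon_1)\|Z-\tilde Z\|_* .
\]
Fix a small $\epsilon_1$, put $\epsilon=\epsilon_1^2$, and take $N$ large. By \eqref{trunc}, the map $Z\mapsto(\mathrm{Id}-K_\zeta)^{-1}(\tilde D(\zeta)+\mathcal R_\zeta(Z))$ is a contraction of this ball, uniformly in $|\zeta|<Y^{-3}$. Its fixed point is the uniform limit of the Picard iterates starting at $0$. Hence it is holomorphic in $\zeta$ and real for real $\zeta$.

\emph{Step 3: the coefficient bound.} Step 2 only gives $\wn q\le\epsilon_1/\tau$. The second norm gives more. By \eqref{expand}, \eqref{alg} and Lemma \ref{lem:cluster}(i), we have $\wn{\delta\varphi'_T}_2\le CR\tau^{-1/2}$. By \eqref{dom} and Jensen's inequality, $\wn{\E_s\mathcal S_\zeta(r)F}_2\le C\wn F_2$. The second equation of \eqref{fix} thus implies
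\[
\wn{q_s}_2\le CR\tau^{-1/2}+C\int_s^T\big(1+\Xi(r-t)\big)\wn{q_r}_2\dd r .
\]
The left-hand side is bounded by Step 2, so Gronwall's inequality gives $\wn{q_t}_2\le CR\tau^{-1/2}$. Set $c_0=U(t,\bar v)+\E q_{0,t}$, and $c_\mu=\E q_{\mu,t}$ for $\mu\ne0$. Since $R\le Y$, this proves \eqref{coef}.

\emph{Step 4: identification.} Let $w$ and $\zeta$ be as in \eqref{localerr}. Evaluation at $w$ is a bounded algebra homomorphism, so \eqref{fix} holds for the evaluated processes. The pair $(u,p)=(\bar u+\eta+y,\bar p+q)$ then satisfies
\[
(u,p)=\mathcal T_\zeta(u,p)+(\eta,0)+\tilde D(\zeta)-D(\zeta).
\]
Adding $(\eta,0)$ amounts to replacing the initial state $\bar v$ by $\bar v+h(w)$. After the time change, Lemma \ref{lem:stab} with $\varrho=2$ and \eqref{trunc} give $\|\E p_t-U(t_\zeta,\bar v+h(w))\|_\infty\le CN^{-3}$. This proves \eqref{localerr}.
\end{proof}

\section{Construction of the Neural Networks}\label{sec:nn}

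\subsection{Functions of Two Variables}

The feedback varies rapidly near $t=T$. To resolve this, we need an approximation result that is uniform on an unbounded strip. We obtain it by discretizing a ridgelet representation \cite{Mur,Can}.

\begin{lemma}\label{lem:ridge}
Let $A>0$ and constants $(M_r)_{r\ge0}$ be given. The following holds for all sufficiently large $X$. If a real function $\Phi$ is supported in $[-2,2]^2$ and $\|\Phi\|_{C^r}\le M_rX^r$ for all $r$, then there are real parameters with $|k_i|\le X$ such that
\[
\sup_{s\in\R,\ |y|\le1}\Big|\Phi(s,y)-\sum_{i\le X^9}k_i\,\theta(\alpha_is+\beta_iy-b_i)\Big|\le X^{-A}.
\]
\end{lemma}

\begin{proof}
After a dilation of $\theta$, we may assume that $\widehat{\theta'}$ has no zero in $[-2,2]$. Every derivative of $\hat\Phi(\omega_1,\omega_2)$ is $O((1+(|\omega_1|+|\omega_2|)/X)^{-r})$ for every $r$. Let $\phi=\chi-\chi(2\,\cdot)$. For $\alpha\in2^{\mathbb Z}$ define $\Phi_\alpha$ by $\hat\Phi_\alpha=\phi(\omega_1/\alpha)\hat\Phi$. By Fourier inversion, the sum of the $O(\log X)$ functions $\Phi_\alpha$ with $X^{-A-2}\le\alpha\le X^2$ differs from $\Phi$ by $O(X^{-A-1})$, uniformly on $\R^2$.

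Fix such an $\alpha$. In the inversion formula for $\Phi_\alpha$, substitute $(\omega_1,\omega_2)=(\alpha\omega,\beta\omega)$. Use $\int e^{\mathrm i\omega b}\theta'(x-b)\dd b=e^{\mathrm i\omega x}\widehat{\theta'}(\omega)$, and integrate by parts in $b$. This gives
\begin{gather*}
\Phi_\alpha(s,y)=\iint\partial_bk(\beta,b)\,\theta(\alpha s+\beta y-b)\dd b\dd\beta,\\
k(\beta,b)=\frac{\alpha}{4\pi^2}\int\frac{\phi(\omega)|\omega|\,\hat\Phi(\alpha\omega,\beta\omega)}{\widehat{\theta'}(\omega)}\,e^{\mathrm i\omega b}\dd\omega .
\end{gather*}
The last integrand is supported in $1/2\le|\omega|\le2$. By integration by parts in $\omega$, every derivative of $k$ is bounded, for every $r$, by a constant times
\[
X^2\Big(1+\frac{|\beta|}X\Big)^{-r}\Big(1+\frac{|b|}{X^2+|\beta|}\Big)^{-r}\le X^2\Big(1+\frac{|\beta|+|b|}{X^2}\Big)^{-r}.
\]
For $|y|\le1$, all $(\beta,b)$-derivatives of the integrand in the formula for $\Phi_\alpha$ thus have $L^1$ norm $O(X^6)$, uniformly in $s$. By Poisson summation, the Riemann sum over the lattice $X^{-1}\mathbb Z^2$ has error $O(X^{6-r})$ for every $r$. Dropping the nodes with $|\beta|+|b|>X^3$ adds an error $O(X^{8-r})$. There remain $O(X^8)$ neurons, with bounded outer weights. We sum over $\alpha$ and take real parts.
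\end{proof}

\subsection{Approximation on a Box}

\begin{proposition}\label{prop:box}
Let $N$ be large, let $1\le n\le N$, and let $\mathcal B$ be as in \eqref{box}. There are $G\in\mathbb U^{n,m}$ with $m\le N^{1+50\kappa}$ and a function $\vartheta:[0,T]\to[0,1]$, equal to $1$ on $[0,T-N^{-4}]$, such that $\|G\|\le N^C$ on $[0,T]\times H$ and
\begin{equation}\label{boxerr}
\|G(t,v)-\vartheta(t)G^n(t,v)\|\le N^{-2}(T-t+N^{-4})^{-1/2},\qquad t\in[0,T],\ v\in\mathcal B .
\end{equation}
\end{proposition}

\begin{proof}
Fix $\epsilon$ as in Proposition \ref{prop:local}.

\emph{Step 1: a partition of unity in the state.} Let $I'=\{Q\in I:a_Q>b_Q\}$. By \eqref{box} and $\kappa\le1/20$, we have $|I'\cap I_j|\le C\min(2^j,R^22^{-4j/5})$. Together with \eqref{box}, this gives
\[
|I'|\le CR^{10/9}=C(\log N)^{20/27},\qquad a_Q/b_Q\le CR\quad(Q\in I).
\]
Let $L=\lceil(\log N)^4\rceil$, and let $\Theta$ be the set of the $L+1$ multiples of $2\pi/(L+1)$ in $(-\pi,\pi]$. The function $\cos^{2L}(x/2)$ is a trigonometric polynomial of degree $L$. Hence $\sum_{o\in\Theta}\cos^{2L}((x-o)/2)$ is a constant $Z_L$, and $Z_L\ge1$. For $o\in\Theta^{I'}$ put $o_Q=0$ when $Q\notin I'$, and define
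\begin{gather*}
\varpi_o(v)=\prod_{Q\in I'}Z_L^{-1}\cos^{2L}\Big(\frac{\ell_Q(v)/a_Q-o_Q}2\Big),\qquad\bar v_o=\sum_{Q\in I}a_Qo_Q\psi_Q,\\
w_{o,Q}(v)=32\sin\Big(\frac{\ell_Q(v)-a_Qo_Q}{32\,b_Q}\Big).
\end{gather*}
The functions $\varpi_o$ are nonnegative and sum to $1$. For large $N$ we have $(2L+1)^{|I'|}\le Y$. So there are at most $Y$ of them, and each is a sum of at most $Y$ complex exponentials with coefficients of modulus at most $1$. By \eqref{loc} and \eqref{box}, $\|\bar v_o\|_\infty\le CR\le Y$.

Let $v\in\mathcal B$. If $|\ell_Q(v)-a_Qo_Q|\le b_Q$ for all $Q$, then $w_o(v)\in[-1,1]^I$, and $v=\bar v_o+h(w_o(v))$ by \eqref{frame}. Otherwise the inequality fails for some $Q\in I'$, and
\begin{equation}\label{far}
\varpi_o(v)\le e^{-cL/R^2}\le e^{-(\log N)^2}.
\end{equation}

\emph{Step 2: a partition of unity in time.} Choose a smooth $\phi\ge0$ supported in $(-1,1)$ with $\sum_{i\in\mathbb Z}\phi(\cdot-i)=1$. Put $\phi_i(\tau)=\phi(Y^4\log\tau-i)$, extended by zero to $\tau\le0$. We keep the $O(Y^4\log N)$ indices $i$ for which the support of $\phi_i$ contains a point $\tau_i\in[N^{-4},T]$, and we set $\vartheta(t)=\sum_i\phi_i(T-t)$. On the support of $\phi_i(T-t)$, the number $\zeta_i(t)=(T-t)/\tau_i-1$ satisfies $|\zeta_i(t)|\le3Y^{-4}$, and $\tau_i\ge(T-t+N^{-4})/3$.

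\emph{Step 3: truncation of the series.} Let $\Gamma=\{\mu:\rho(\mu)\le N^2Y^2\}$. By Lemma \ref{lem:cluster}(ii),
\begin{equation}\label{count}
\sum_{\mu\in\Gamma}2^{|\mu|}\le(N^2Y^2)^{1/(2-3\kappa)}e^{CR}\le NY^4 .
\end{equation}
Moreover, $16^{|\mu|}\le N^2Y^2$ on $\Gamma$. Apply Proposition \ref{prop:local} at $(T-\tau_i,\bar v_o)$, and let $w\in[-1,1]^I$. By \eqref{coef}, the terms with $\mu\notin\Gamma$ contribute at most $CY^{-1}N^{-2}\tau_i^{-1/2}$. The remaining sum is holomorphic and bounded by $CYN^2$ for $|\zeta|<Y^{-3}$. For $|\zeta|\le3Y^{-4}$, it is therefore within $N^{-3}$ of its Taylor polynomial in $\zeta$ of a fixed degree $k_1=k_1(\kappa)$. We write this polynomial as
\[
\mathcal P_{i,o}(\zeta,w)=\sum_{k\le k_1}\sum_{\mu\in\Gamma}c_{i,o,k,\mu}\,(Y^3\zeta)^kw^\mu,\qquad\|c_{i,o,k,\mu}\|\le N^3,
\]
and we define
\[
\tilde G(t,v)=-\frac1\nu\sum_{i,o}\phi_i(T-t)\,\varpi_o(v)\,P_n\mathcal P_{i,o}\big(\zeta_i(t),w_o(v)\big).
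\]
Since $|w_{o,Q}|\le32$, the values of $\mathcal P_{i,o}$ that occur here are bounded by a fixed power of $N$. The terms covered by \eqref{far} thus contribute $O(N^{-3})$, both to $\tilde G$ and to $\vartheta G^n=\sum_{i,o}\phi_i\varpi_oG^n$. For all other terms we use \eqref{localerr}. For $v\in\mathcal B$ this yields
\begin{equation}\label{Gtilde}
\|\tilde G(t,v)-\vartheta(t)G^n(t,v)\|\le CY^{-1}N^{-2}(T-t+N^{-4})^{-1/2}.
\end{equation}

\emph{Step 4: conversion into a network.} The monomial $w_o(v)^\mu$ is a sum of $2^{|\mu|}$ complex exponentials with coefficients of modulus $16^{|\mu|}$. We expand all products and take real parts. By \eqref{count} and the counts in Steps 1 and 2, $\tilde G$ becomes a sum of at most $NY^{11}\le N^2$ terms
\[
c\,\phi_i(T-t)\,(Y^3\zeta_i(t))^k\cos(\ell(v)+\beta),\qquad c\in S_n,\quad\|c\|\le N^6,\quad\beta\in\R .
\]
Here $\ell$ is a linear form on $S_n$, and $|\ell|\le L|I'|+CR\log N\le Y$ on $\mathcal B$. On $[0,T]\times\mathcal B$, such a term equals $c\,\Phi((T-t)/\tau_i,\ell(v)/Y)$, where
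\[
\Phi(s,y)=\phi_i(\tau_is)\,(Y^3(s-1))^k\cos(Yy+\beta)\,\chi(y).
\]
This function is supported in $[-2,2]^2$ and satisfies $\|\Phi\|_{C^r}\le M_rY^{4r}$, with the same constants $M_r$ for all terms. By Lemma \ref{lem:ridge} with $X=Y^4$, it is approximated within $N^{-11}$ by at most $Y^{36}$ neurons.

The arguments $(T-t)/\tau_i$ and $\ell(P_nv)/Y$ are affine in $(t,P_nv)$. The sum $G$ of all these approximations therefore belongs to $\mathbb U^{n,m}$ with $m\le NY^{47}$. It is within $N^{-3}$ of $\tilde G$ on $[0,T]\times\mathcal B$, so \eqref{Gtilde} gives \eqref{boxerr} for large $N$. Finally, $\theta$ is bounded and the outer weights have norm at most $N^6Y^4$. This gives the global bound.
\end{proof}

\subsection{Convergence Rates}

It remains to choose a box that the controlled state is very unlikely to leave.

\begin{proof}[Proof of Theorem \ref{main2}]
Let $N$ be large, and assume first that $n\le N$.

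\emph{Step 1: choice of the box.} For $Q\in I_j$ put
\[
a_Q^0=\sup_{t\le T}|\ell_Q(P_ne^{t\Delta}u_0)|,\qquad s_Q^2=4^{-j}+\E\,\ell_Q(P_nz_T)^2 .
\]
The variance of $\ell_Q(P_nz_t)$ increases with $t$, so it is at most $s_Q^2$. By \eqref{frame} and It\^o's isometry, $\sum_{Q\in I_j}s_Q^2\le C2^{-j}$. Next,
\[
a^0_Q\le|\ell_Q(P_nu_0)|+\int_0^T|\ell_Q(P_n\Delta e^{t\Delta}u_0)|\dd t .
\]
Minkowski's inequality and \eqref{frame} thus give $\sum_{Q\in I_j}(a_Q^0)^2\le C2^{-j}\|u_0\|_{H^1}^2$. For any fixed $C_1>0$, the numbers
\[
a_Q=a_Q^0+Rs_Q+C_1R2^{-j}
\]
therefore satisfy \eqref{box}, with $C_0$ depending only on $C_1$ and the data.

Let $\Omega_0$ be the event on which $\sup_t\|z_t\|\le R$ and $\sup_t|\ell_Q(P_nz_t)|\le Rs_Q$ for all $Q\in I$. We have $\E\,\ell_Q(P_n(z_t-z_s))^2\le CN|t-s|$ and $s_Q\ge1/(2N)$. Dudley's entropy bound gives $\E\sup_t|\ell_Q(P_nz_t)|\le Cs_Q\sqrt{\log N}$. By Gaussian concentration, this supremum exceeds its mean by $xs_Q$ with probability at most $e^{-x^2/2}$; see \cite{AT} for both results. Since $|I|\le CN$ and $R^2=(\log N)^{4/3}$, a union bound and Fernique's theorem give
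\begin{equation}\label{bad}
\mathbb P(\Omega_0^c)\le Ce^{-c(\log N)^{4/3}}.
\end{equation}

\emph{Step 2: the closed loop stays in the box.} Let $G$ be the network from Proposition \ref{prop:box}. Both $G$ and $G^n$ depend on $v$ only through $P_nv$. We work on $\Omega_0$. Let $t^*$ be the first time at which $|\ell_Q(P_nu^G_t)|=a_Q$ for some $Q$, and let $t^*=T$ if there is no such time.

For $t\le t^*$, the right-hand side of \eqref{boxerr} is at most $1$, so $\|G(t,u_t^G)\|\le1+\|G^n(t,u_t^G)\|$. By Gronwall's inequality, both $u_t^G$ and the drift $F_t=f(u_t^G)+G(t,u^G_t)$ have norm at most $C_2R$, where $C_2$ does not depend on $C_1$. By \eqref{frame},
\[
\Big|\ell_Q\Big(P_n\int_0^te^{(t-r)\Delta}F_r\dd r\Big)\Big|\le C_3\,2^{j/2}4^{-j}\,C_2R,\qquad Q\in I_j,\quad t\le t^*,
\]
with $C_3$ depending only on $T$. Choose $C_1>C_2C_3$. The mild equation then gives $|\ell_Q(P_nu_t^G)|<a_Q$ for all $Q$ and all $t\le t^*$. Hence, on $\Omega_0$, we have $P_nu_t^G\in\mathcal B$ for all $t\le T$.

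\emph{Step 3: the cost.} On $\Omega_0$, the estimate \eqref{boxerr} yields
\[
\int_0^T\|(G-G^n)(t,u_t^G)\|^2\dd t\le2N^{-4}\log(1+TN^4)+CR^2N^{-4}.
\]
On $\Omega_0^c$, the global bound for $G$ shows that this integral is at most $N^C(1+\sup_t\|z_t\|^2)$. By \eqref{bad} and the Cauchy--Schwarz inequality, its expectation over $\Omega_0^c$ is $O(N^{-4})$. Now \eqref{costbound} gives
\[
J(G)-J^*\le Cn^{-4}+C_\kappa N^{-4}(\log N)^2,
\]
where $C$ does not depend on $\kappa$.

Finally, let $\delta>0$ and let $n,m\ge1$ be arbitrary. Choose $\kappa$ with $4/(1+50\kappa)>4-\delta$. For large $m$, apply the last estimate with $N=\lfloor m^{1/(1+50\kappa)}\rfloor$ and with $\min(n,N)$ in place of $n$. The resulting network belongs to $\mathbb U^{n,m}$ and satisfies the asserted bound. For the finitely many remaining values of $m$, take $G=0$ and enlarge $C_\delta$.
\end{proof}

\section{Conclusion and Outlook}

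For one-dimensional problems satisfying (A1)--(A4), the optimal exponent of the excess cost is $4$, both in the number of modes and in the number of neurons. One hidden layer attains it, up to an arbitrarily small loss in the exponent of $m$. Theorem \ref{main2} is an approximation result, and it does not assert that gradient descent finds such a network. We have not treated polynomially growing reaction terms, the ReLU activator function, or network rates in higher space dimensions. The precise size of the factor $m^{o(1)}$ between the upper and lower bounds also remains open.

\section*{Appendix: Existence of a Lipschitz Optimal Feedback}

We prove Proposition \ref{prop:A3}. Case (ii) adapts the smoothing method for mild solutions of Hamilton--Jacobi--Bellman equations, see \cite[Chapter 4]{FGS}.

For an admissible $U$, let $\mathcal MU$ denote the right-hand side of \eqref{field}. Since $f'$, $l'$ and $\varphi'$ are bounded, $\mathcal M$ preserves a bound $\|U(t,v)\|_\infty\le Me^{M(T-t)}$ if $M$ is large. We consider only such $U$, and we write $\operatorname{Lip}$ for Lipschitz constants on $H$. Suppose that
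\begin{equation}\label{prop}
\operatorname{Lip}\big(v\mapsto\E\,\phi(u_s^{t,v})\big)\le C_*\operatorname{Lip}\phi
\end{equation}
for all bounded Lipschitz $\phi:H\to\R$. Testing \eqref{field} with unit vectors gives
\[
\operatorname{Lip}\mathcal MU(t)\le C+C\int_t^T\operatorname{Lip}U(r)\dd r,
\]
where $C$ depends on $C_*$ and $M$. Thus $\mathcal M$ also preserves a bound $\operatorname{Lip}U(t)\le Le^{L(T-t)}$, with $L$ depending on $C_*$ and $M$. In case (i), take $C_*=2$. For small $T$, Gronwall's inequality shows that \eqref{prop} holds for all $U$ obeying this bound.

In case (ii), we show that \eqref{prop} holds with $C_*$ independent of $\operatorname{Lip}U$. The drift $f-U/\nu$ is bounded in $H$ by a constant $M'$. Let $O_r\psi(v)=\E\,\psi(e^{r\Delta}v+z_r)$. By the closed graph theorem, $\sigma^{-1}(1-\Delta)^{-\beta/2}$ is bounded, where $\sigma^{-1}$ is the pseudoinverse. The identity
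\[
e^{r\Delta}v=\int_0^re^{(r-s)\Delta}\sigma\,[r^{-1}\sigma^{-1}e^{s\Delta}v]\dd s
\]
shows that $e^{r\Delta}v$ has Cameron--Martin norm at most $Cr^{-(1+\beta)/2}\|v\|$ for the law of $z_r$. The Cameron--Martin formula \cite{DZ} therefore gives
\[
\operatorname{Lip}O_r\psi\le Cr^{-(1+\beta)/2}\sup|\psi| .
\]

Fix $s$ and put $\phi_t(v)=\E\,\phi(u_s^{t,v})$. For a uniform partition $t=t_0<\dots<t_k=s$ with mesh $\delta$, we have
\[
\phi_t=O_{s-t}\phi+\sum_{i=0}^{k-1}O_{t_i-t}\big[\phi_{t_i}-O_\delta\phi_{t_{i+1}}\big],\qquad
\sup|\phi_{t_i}-O_\delta\phi_{t_{i+1}}|\le M'\delta\operatorname{Lip}\phi_{t_{i+1}} .
\]
For $\lambda>0$, let $L_\lambda=\sup_{t\le s}e^{-\lambda(s-t)}\operatorname{Lip}\phi_t$. This is finite because $U$ is admissible. The term $i=0$ tends to zero uniformly as $\delta\to0$. Applying the smoothing estimate to the other terms and letting $\delta\to0$, we obtain
\[
L_\lambda\le\operatorname{Lip}\phi+CM'L_\lambda\int_0^\infty r^{-(1+\beta)/2}e^{-\lambda r}\dd r .
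\]
Since $\beta<1$, a large $\lambda$ gives \eqref{prop} with $C_*=2e^{\lambda T}$.

In both cases, $\mathcal M$ maps the set of continuous $U$ obeying the two bounds into itself. This set is complete for uniform convergence. On it, Gronwall's inequality gives
\[
\sup_v\|(\mathcal MU-\mathcal M\tilde U)(t,v)\|\le C\int_t^T\sup_v\|(U-\tilde U)(r,v)\|\dd r .
\]
Hence an iterate of $\mathcal M$ is a contraction, and $\mathcal M$ has a fixed point $U$. This is an adjoint field.

It remains to show that $-U/\nu$ is optimal from any $(t,v)$. The cost is bounded below, because $l$ and $\varphi$ grow at most linearly. By \eqref{taylor}, it is Fr\'echet differentiable with gradient $\nu\g+p$. By Ekeland's principle \cite{Eke}, such a functional has a minimizing sequence $\g^k$ along which the gradients $\nu\g^k+p^k$ tend to zero. The associated states and adjoint states solve \eqref{system} with residuals
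\[
\alpha^k_s=\int_t^se^{(s-r)\Delta}(\g_r^k+p_r^k/\nu)\dd r,\qquad\beta^k_s=0 .
\]
Lemma \ref{lem:stab} does not use (A3). With $V=H$ and $\varrho=2$, it shows that $p^k\to U(\cdot,u^{t,v})$. Thus $\g^k\to-U(\cdot,u^{t,v})/\nu$ in $\mathbb A$, and this control is optimal by continuity of the cost.\qed

\end{document}
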